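# Cosine Similarity under Random Projections: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tadić, Becker and Neville showed that a Gaussian random projection preserves the cosine similarity $\rho$ of every pair of nodes in a graph up to an error $\varepsilon(1-\rho^2)$, and that the projected similarity is asymptotically normal. We derive both statements from one algebraic inequality, obtained by replacing the geometric mean in the denominator of the cosine with the arithmetic mean. The finite-sample statement then needs a single Chernoff bound and no case analysis on the size or sign of $\rho$. The proof works for every $\varepsilon>0$, where the original result requires $\varepsilon\le 0.05$. In the original range it lowers the required projection dimension by more than 39%.

## 1 Introduction

*Random projections* (RP) reduce dimension by multiplying the data with a random matrix that has few rows. The Johnson–Lindenstrauss (JL) lemma [1] guarantees that distances survive this operation. For Gaussian matrices, its proof takes little more than the moment generating function of a $\chi^2$ variable [2].

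*For graphs*, the data are the rows of an adjacency or transition matrix, and the projected rows serve as node embeddings [3, 4]. Tadić, Becker and Neville [5] found that dot products of these embeddings can be unreliable when degrees are unbalanced. Their main result [5, Theorem 2.5] shows that cosine similarity does not have this defect: its error is of order $1-\rho^2$, whatever the degrees.

*The problem considered here* is to prove that theorem as simply as the JL lemma itself. There are two obstacles:

1. The numerator and denominator of the projected cosine fluctuate together. Bounding them separately loses the factor $1-\rho^2$.
2. The denominator contains a square root. In [5] this leads to a nonlinear function of two random ratios, which is estimated case by case.

*Our contributions* are the following:

1. We show that *replacing the geometric mean by the arithmetic mean* removes both obstacles. The modified cosine differs from $\rho$ by an explicit multiple of $1-\rho^2$. The cost of the replacement is of second order and carries the same factor (Lemma A.2).
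2. We deduce the *asymptotic and finite-sample results* from this one inequality. It involves two statistics with a common distribution that does not depend on $\rho$, so one tail bound is enough (Lemma A.3).
3. We obtain *a stronger statement* at no extra cost. The restriction on $\varepsilon$ disappears, and the leading constant in the dimension drops from $4$ to $2$.

*Related work* comes from both statistics and random projections. The projected cosine is the uncentered sample correlation of a bivariate normal sample. Its asymptotic variance is therefore classical; see [6], and [7] for the projection setting. The representation used in [5] is equivalent to one studied by Ruben [8]. Exponential tail bounds have been derived from the exact density of the sample correlation, for example in [9], and Salnikov [10] gives bounds on the scale $1-\rho^2$ as large-sample approximations. Shi et al. [11] bound the projected cosine by applying the JL lemma to three vectors, which does not produce the factor $1-\rho^2$.

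Our ingredients are classical. The modified cosine is Fisher's intraclass correlation with known mean [12] (see also [13]). Passing to the sum and difference of two correlated normal variables is the device of Pitman [14]. The Chernoff argument for a ratio of $\chi^2$ variables is that of Dasgupta and Gupta [2]. What we add is the comparison in Lemma A.2 and the resulting proof. We know of no earlier proof of the finite-sample theorem other than the one in [5].

## 2 Random Projections in Graphs

*Table 1: Notation, following [5].*

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $V$, $n$ | node set and its size | $q$ | projection dimension |
| $A$, $T$ | adjacency and transition matrices | $R$ | $q\times n$ projection matrix |
| $d_u$ | degree $\sum_w A_{uw}$ | $X$ | embedding matrix $PR^\top$ |
| $n_{uv}$ | 2-hop connectivity $A_{u*}A_{v*}^\top$ | $\rho_{uv}$ | $n_{uv}/\sqrt{n_{uu}n_{vv}}$ |

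Consider a graph with $n\ge2$ nodes and nonnegative edge weights. We assume that all degrees are positive, so that all cosines are defined. The rows of the transition matrix are $T_{u*}=A_{u*}/d_u$. The entries of $R$ are independent $\mathcal N(0,1/q)$ variables. We write $(x,y)$ for the dot product and $\cos(x,y)=(x,y)/(\|x\|\|y\|)$.

### 2.1 RP Cosine Similarity

A cosine is unchanged when its arguments are multiplied by positive numbers. Hence $\cos(P_{u*},P_{v*})=\rho_{uv}$ for both $P=A$ and $P=T$. The following theorem contains [5, Theorem 2.5].

**Theorem 2.1.** *Let $P\in\{A,T\}$ and $X=PR^\top$.*

*(a) Asymptotic result. For all $u,v\in V$, as $q\to\infty$,*
$$\sqrt q\,\big[\cos(X_{u*},X_{v*})-\rho_{uv}\big]\xrightarrow{d}\mathcal N\big(0,(1-\rho_{uv}^2)^2\big).$$

*(b) Finite-sample result. Let $\varepsilon>0$, $\delta\in(0,1)$ and*
$$q\ \ge\ q_1:=\frac{2(1+2\varepsilon)^2}{\varepsilon^2}\,\ln\frac{2n(n-1)}{\delta}.$$
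*Then, with probability at least $1-\delta$,*
$$\big|\cos(X_{u*},X_{v*})-\rho_{uv}\big|\le\varepsilon(1-\rho_{uv}^2)\qquad\text{for all }u,v\in V.\tag{1}$$
*In particular, this holds under the hypotheses of [5], namely $\varepsilon\in(0,0.05]$ and*
$$q\ \ge\ q_0:=\frac{2\ln\left[\frac{2n(n-1)(1+\varepsilon^2/4)}{\delta}\right]}{\ln\left[1+\frac{\varepsilon^2}{2(1+\varepsilon\sqrt2)}\right]}.$$

*Proof.* If $|\rho_{uv}|=1$, which includes the case $u=v$, the two rows are proportional. Their projections are then proportional with the same factor, so the error is almost surely zero. For every other pair we apply Proposition A.1 of the Appendix to the normalized rows.

Part (a) of that proposition gives claim (a). By its part (b) and a union bound over at most $\binom n2$ pairs, (1) fails with probability at most
$$2n(n-1)\exp\left(-\frac{q\varepsilon^2}{2(1+2\varepsilon)^2}\right),$$
which is at most $\delta$ when $q\ge q_1$.

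Finally, $\ln(1+z)\le z$ gives $q_0\ge 4\varepsilon^{-2}\ln[2n(n-1)/\delta]$. For $\varepsilon\le0.05$ we have $2(1+2\varepsilon)^2\le2.42$, so $q_1\le0.605\,q_0$. $\square$

The proof uses only that the rows of $P$ are nonzero. It therefore applies to any matrix with $n$ nonzero rows, such as a polynomial in $A$ or $T$ with no zero row, once $\rho_{uv}$ is read as $\cos(P_{u*},P_{v*})$.

## 3 Application to Ranking

Suppose that nodes are ranked by their cosine similarity to a query node $w$. The ranking guarantee of [5, Corollary 3.7(b)] carries over to the smaller dimension $q_1$.

**Corollary 3.1.** *Let $q\ge q_1$. With probability at least $1-\delta$, every triple $u,v,w\in V$ with*
$$\rho_{wu}-\rho_{wv}>\varepsilon\,(2-\rho_{wu}^2-\rho_{wv}^2)$$
*satisfies $\cos(X_{w*},X_{u*})>\cos(X_{w*},X_{v*})$.*

*Proof.* When (1) holds, the two errors add up to less than the gap $\rho_{wu}-\rho_{wv}$. $\square$

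## 4 Conclusion

The factor $1-\rho^2$ in the error of RP Cosine Similarity has an algebraic source. It appears in closed form once the cosine is normalized by the arithmetic mean of the squared lengths. After that step, the JL lemma for cosines needs the same probabilistic tools as the JL lemma for distances.

## References

[1] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemporary Mathematics*, vol. 26, pp. 189–206, 1984.

[2] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, vol. 22, pp. 60–65, 2003.

[3] Z. Zhang, P. Cui, H. Li, X. Wang, and W. Zhu, "Billion-scale network embedding with iterative random projection," in *ICDM*, 2018.

[4] H. Chen, S. F. Sultan, Y. Tian, M. Chen, and S. Skiena, "Fast and accurate network embeddings via very sparse random projection," in *CIKM*, 2019.

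[5] T. Tadić, C. Becker, and J. Neville, "Node similarities under random projections: Limits and pathological cases," arXiv:2404.10148, 2024.

[6] T. W. Anderson, *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.

[7] P. Li, "Sign-full random projections," arXiv:1805.00533, 2018.

[8] H. Ruben, "Some new results on the distribution of the sample correlation coefficient," Technical Report 59, University of Minnesota, 1965.

[9] Y. Niu, D. Pati, and B. Mallick, "Bayesian graph selection consistency under model misspecification," arXiv:1901.04134, 2019.

[10] D. Salnikov, "Concentration inequalities for the sample correlation coefficient," arXiv:2401.12190, 2024.

[11] Q. Shi, C. Shen, R. Hill, and A. van den Hengel, "Is margin preserved after random projection?," in *ICML*, 2012.

[12] R. A. Fisher, "On the 'probable error' of a coefficient of correlation deduced from a small sample," *Metron*, vol. 1, pp. 3–32, 1921.

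[13] P. Ding, "Three occurrences of the hyperbolic-secant distribution," arXiv:1401.1267, 2014.

[14] E. J. G. Pitman, "A note on normal correlation," *Biometrika*, vol. 31, pp. 9–12, 1939.

---

# Appendix

Part A completes the proof of Theorem 2.1. Part B treats the dot product in the same coordinates and is not needed for that theorem.

## A Cosine Similarity under Random Projections

Fix unit vectors $x,y\in\mathbb R^n$ with $\rho:=(x,y)\in(-1,1)$. Almost surely $Rx$ and $Ry$ are nonzero, and we put $r:=\cos(Rx,Ry)$. Our goal is the following statement.

**Proposition A.1.** *(a) As $q\to\infty$, we have $\sqrt q\,(r-\rho)/(1-\rho^2)\xrightarrow{d}\mathcal N(0,1)$.*

*(b) For every $q\ge1$ and $\varepsilon>0$,*
$$\mathbb P\big(|r-\rho|\ge\varepsilon(1-\rho^2)\big)\le4\exp\left(-\frac{q\varepsilon^2}{2(1+2\varepsilon)^2}\right).$$

### A.I Sum and Difference Representation

Let $Q=\sqrt q\,R$, $a=\sqrt{(1+\rho)/2}$ and $b=\sqrt{(1-\rho)/2}$. The vectors $(x+y)/(2a)$ and $(x-y)/(2b)$ are orthonormal. Their images $M$ and $N$ under $Q$ are therefore independent standard normal vectors in $\mathbb R^q$, and
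$$Qx=aM+bN,\qquad Qy=aM-bN.\tag{2}$$
Define
$$S=\frac{\|M\|^2+\|N\|^2}{2},\qquad \alpha=\frac{\|M\|^2-\|N\|^2}{2S},\qquad\beta=\frac{(M,N)}{S}.$$
Since $|\alpha|\le1$, we have $1+\rho\alpha>0$.

**Lemma A.2.** *Almost surely,*
$$\left|\frac{r-\rho}{1-\rho^2}-\frac{\alpha}{1+\rho\alpha}\right|\le\left(\frac{\beta}{1+\rho\alpha}\right)^2.\tag{3}$$

*Proof.* Put $w=\sqrt{1-\rho^2}\,\beta/(1+\rho\alpha)$. Expanding (2) with $\|M\|^2=S(1+\alpha)$, $\|N\|^2=S(1-\alpha)$ and $(M,N)=S\beta$ gives
$$(Qx,Qy)=S(\rho+\alpha),\qquad \|Qx\|^2=S(1+\rho\alpha)(1+w),\qquad\|Qy\|^2=S(1+\rho\alpha)(1-w).$$
Both lengths are positive, so $|w|<1$. The squared lengths have arithmetic mean $S(1+\rho\alpha)$, and their geometric mean is $\sqrt{1-w^2}$ times this. Dividing $(Qx,Qy)$ by the arithmetic mean, we get
$$r\sqrt{1-w^2}=\frac{\rho+\alpha}{1+\rho\alpha}=\rho+(1-\rho^2)\frac{\alpha}{1+\rho\alpha}.$$
Because $|r|\le1$, the left side differs from $r$ by at most $1-\sqrt{1-w^2}\le w^2$. Dividing by $1-\rho^2$ gives (3). $\square$

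### A.II Bounds on Tails

**Lemma A.3.** *The variables $\alpha$ and $\beta$ have the same distribution, and for $t\in(0,1)$,*
$$\mathbb P(|\alpha|>t)\le2(1-t^2)^{q/2}\le 2e^{-qt^2/2}.$$

*Proof.* Replacing $M,N$ by $(M+N)/\sqrt2$, $(M-N)/\sqrt2$ preserves their joint distribution and turns $\alpha$ into $\beta$. Exchanging $M$ and $N$ shows that $\alpha$ is symmetric.

The event $\alpha>t$ is the event $\|M\|^2/(1+t)>\|N\|^2/(1-t)$. Markov's inequality and the formula $\mathbb E\,e^{s\|M\|^2/2}=(1-s)^{-q/2}$, valid for $s<1$, give
$$\mathbb P(\alpha>t)\le\mathbb E\exp\left(\frac{t\|M\|^2}{2(1+t)}-\frac{t\|N\|^2}{2(1-t)}\right)=(1+t)^{q/2}(1-t)^{q/2}.\qquad\square$$

### A.III Asymptotic and Finite-sample Results

*Proof of Proposition A.1.* (a) We have
$$\sqrt q\,\alpha=\frac qS\cdot\frac1{\sqrt q}\sum_{j=1}^q\frac{M_j^2-N_j^2}{2}.$$
The summands are i.i.d. with mean $0$ and variance $1$, and $S/q\to1$ in probability by the law of large numbers. By the central limit theorem, $\sqrt q\,\alpha\xrightarrow{d}\mathcal N(0,1)$, and by Lemma A.3 the same holds for $\sqrt q\,\beta$. Hence $1+\rho\alpha\to1$ and $\sqrt q\,\beta^2\to0$ in probability. Multiply (3) by $\sqrt q$ and apply Slutsky's theorem.

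(b) Let $t=\varepsilon/(1+2\varepsilon)$ and $s=t/(1-t)=\varepsilon/(1+\varepsilon)$. By Lemma A.3, both $|\alpha|\le t$ and $|\beta|\le t$ hold outside an event of probability at most $4e^{-qt^2/2}$. When they hold, $1+\rho\alpha\ge1-t$, and (3) gives
$$\frac{|r-\rho|}{1-\rho^2}\le s+s^2<\frac{s}{1-s}=\varepsilon.\qquad\square$$

This completes the proof of Theorem 2.1.

### A.IV Comparison with Known Results

*The argument.* The proof in [5, §A.II and §A.IV] starts with a Gram–Schmidt step and a random rotation. It proves three tail bounds for two different ratios. It then passes them through the function $h\mapsto h/\sqrt{1+h^2}$, treating the two directions separately and splitting one of them according to whether $\rho^2\le\varepsilon$. The restriction on $\varepsilon$ comes from a numerical check in one of these cases. Asymptotic normality requires a separate computation. Here Lemma A.2 replaces the rotation, the case analysis and the separate computation, and Lemma A.3 replaces the three tail bounds.

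The present proof also avoids two steps of [5] that need repair as written. The limit computation there divides by $2\rho$, which excludes $\rho=0$. In the case $\rho^2>\varepsilon$, the term $\rho\big(1-\sqrt{1-\varepsilon}/\sqrt{1-\varepsilon\rho^2}\big)$ is discarded as nonpositive, although it is positive for $0<\rho<1$. Theorem 2.1 shows that the stated theorem is correct nonetheless.

*The bound.* For one pair and $\varepsilon<0.055$, the tail bound stated in [5] is
$$(4+\varepsilon^2)\left[1+\frac{\varepsilon^2}{2(1+\varepsilon\sqrt2)}\right]^{-q/2}\ \ge\ 4e^{-q\varepsilon^2/4}.$$
The bound in Proposition A.1(b) is smaller throughout that range, because $(1+2\varepsilon)^2<2$ there.

The leading constant $1/2$ in our exponent is optimal for a single pair. Suppose that a bound $Ce^{-cq\varepsilon^2}$ held for all $q$ and all small $\varepsilon$. Taking $\varepsilon=z/\sqrt q$ and letting $q\to\infty$, part (a) would give $\mathbb P(|\mathcal N(0,1)|\ge z)\le Ce^{-cz^2}$ for all $z>0$. This forces $c\le1/2$.

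## B Results for RP Dot Product

Representation (2) also gives a short proof of the dot product estimates behind [5, Theorem 2.2]. For unit vectors, the two terms of the usual polarization identity are independent.

**Proposition B.1.** *Let $x,y$ be unit vectors with $\rho=(x,y)\in[-1,1]$.*

*(a) As $q\to\infty$, we have $\sqrt q\,[(Rx,Ry)-\rho]\xrightarrow{d}\mathcal N(0,1+\rho^2)$.*

*(b) For every $\varepsilon>0$,*
$$\mathbb P\big(|(Rx,Ry)-\rho|\ge\varepsilon\big)\le2\exp\left(-\frac{q\varepsilon^2}{4(1+\varepsilon)}\right).$$

*Proof.* Formula (2) remains valid for $|\rho|=1$, where one of $a,b$ vanishes and the corresponding vector may be any independent standard normal vector. It gives
$$Z:=q\,[(Rx,Ry)-\rho]=a^2(\|M\|^2-q)+b^2(q-\|N\|^2).$$
This is a sum of $q$ centered i.i.d. terms of variance $2a^4+2b^4=1+\rho^2$, which proves (a).

For $|\lambda|<1/2$,
$$\ln\mathbb E\,e^{\lambda(\|M\|^2-q)}=\frac q2\sum_{k\ge2}\frac{(2\lambda)^k}{k}\le\frac{q\lambda^2}{1-2|\lambda|}.$$
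Since $a^2+b^2=1$, convexity of the exponential gives the same bound for $\ln\mathbb E\,e^{\lambda Z}$. Markov's inequality with $\lambda=\pm\varepsilon/(2(1+\varepsilon))$ proves (b). $\square$

Rescaling and a union bound over the $\binom k2$ pairs among $k$ nonzero vectors recover [5, Proposition A.1], with the same dimension $q\ge4(1+\varepsilon)\varepsilon^{-2}\ln[k(k-1)/\delta]$.
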